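\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\p}{\overset{\Pr}{\to}}
\renewcommand{\mid}{\,|\,}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\numberwithin{equation}{section}

\title{Combining dependent bootstrap tests: a short proof of asymptotic
validity based on exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of B\"ucher, Fermanian and
Kojadinovic on the asymptotic validity of combining dependent bootstrap tests.
The bootstrap replicates of the global statistic are dependent given the data,
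and the original proof handles this by comparing them with unobservable,
conditionally independent ones. We use instead that they are exchangeable. A
single second-moment bound then treats the component statistics and the global
statistic alike, and the conditional assertion follows from the Monte Carlo
assertion by Jensen's inequality. All the conclusions are obtained under the
original assumptions. The companion consistency result is reproved as well,
without its restriction on ties.
\end{abstract}

\section{Introduction}

A null hypothesis that can fail in several ways is often examined by running
several tests on the same data. When the resulting p-values are independent,
they can be merged by the rules of \citet{Fis32} or \citet{Sto49}. When they are
dependent, the merged statistic can be calibrated by resampling, for instance
with permutations \citep[see, e.g.,][]{PalPes92}. Treating a bootstrap p-value
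as a new statistic is known as \emph{prepivoting} \citep{Ber88}. To construct
tests of stationarity, \citet*{BFK19} proposed a procedure in which one sample
of bootstrap replicates provides both the component p-values and the global
one. Their main theoretical result, Proposition~2.1 in that reference, is that
this procedure is asymptotically valid, however slowly the number of replicates
grows.

The original proof relies on the theory of conditionally independent
replicates. Specifically, it appeals five times to Lemma~2.2 of \citet{BK19},
which states that six formulations of bootstrap consistency are equivalent.
That lemma develops an idea of \citet{Hoe52}; see also
\citet[Lemma~4.1]{DumDel13}. The replicates of the global statistic fall outside
its scope, because each of them is computed from ranks in the whole bootstrap
sample. They are therefore compared with a second, unobservable family of
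replicates, and this comparison takes up most of the proof. We know of no other
proof of the full result. Among recent related works,
\citet[Proposition~B.9]{BCEV26} bound the finite-sample level of a combined test
whose component p-values come from the exact conditional distributions, and
\citet{Koj26} studies bootstrap consistency with random target laws.

The purpose of this note is to show that neither the comparison nor the
equivalence lemma is needed. The replicates of the global statistic are
\emph{exchangeable} given the data, which has two consequences. First, their
empirical distribution function (d.f.) converges as soon as two of them are
asymptotically independent. Second, the conditional d.f.\ of one replicate is
the conditional expectation of the empirical d.f., and so converges too. The
first fact is a classical variance computation, familiar from the theory of
propagation of chaos \citep[Chapter~I, Proposition~2.2]{Szn91} and closely
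related to Hoeffding's idea. Our contribution is to apply these two facts
directly to the replicates that the procedure computes.

Section~\ref{sec:procedure} recalls the procedure and states the results on its
validity and consistency. The only auxiliary lemma is presented in
Section~\ref{sec:exch}, together with a comparison of the two proofs, and an
extension is noted in Section~\ref{sec:conc}. The proofs are gathered in
Appendix~\ref{app:proofs}. They use only textbook facts: Jensen's inequality,
bounded convergence, the characterization of weak convergence by d.f.s,
Slutsky's lemma and the continuous mapping theorem. Throughout, `$\leadsto$' and
`$\p$' stand for convergence in distribution and in probability as
$n \to \infty$, inequalities between vectors are componentwise, $\|\cdot\|$ is
the supremum norm on $\R$, and conditional distributions are regular versions.

\section{The combining procedure and its asymptotic validity}
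\label{sec:procedure}

The setting is that of \citet[Section~2]{BFK19}. From data $\bm X_n$, one
computes a vector $\bm T_n = \bm T_n^{[0]} = (T_{n,1},\dots,T_{n,r})$ of
real-valued statistics for right-tailed tests of hypotheses
$H_0^{(1)},\dots,H_0^{(r)}$. Bootstrap replicates
$\bm T_n^{[1]},\dots,\bm T_n^{[M]}$ of $\bm T_n$ are generated from the data and
from independent draws of some auxiliary randomness. Thus, given $\bm X_n$, they
are independent and identically distributed (i.i.d.).

For $j \in \{1,\dots,r\}$ and $x \in \R$, the Monte Carlo p-value and the exact
bootstrap p-value of $x$ are
\begin{equation}
\label{eq:p}
p_{n,j}(x) = \frac{1}{M+1} \bigg\{ \frac12
   + \sum_{k=1}^M \1(T_{n,j}^{[k]} \ge x) \bigg\}
\qquad \text{and} \qquad
p_{n,j}^*(x) = \Pr(T_{n,j}^{[1]} \ge x \mid \bm X_n).
\end{equation}
For $\bm x \in \R^r$, write $\bm p_n(\bm x) = (p_{n,1}(x_1),\dots,p_{n,r}(x_r))$,
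and define $\bm p_n^*(\bm x)$ likewise. The p-values are merged by a continuous
function $\psi : (0,1)^r \to \R$, decreasing in each argument, such as Fisher's
$\psi(\bm u) = -2 \sum_j w_j \log u_j$ with weights $w_j > 0$. The global
statistic ($i=0$) and its replicates ($i \ge 1$) are
\begin{equation}
\label{eq:Wi}
W_{n,M}^{[i]} = \psi\{\bm p_n(\bm T_n^{[i]})\}, \qquad i \in \{0,1,\dots,M\},
\end{equation}
and the global p-value is
\[
\hat p_n = \frac1M \sum_{k=1}^M \1(W_{n,M}^{[k]} \ge W_{n,M}^{[0]}).
\]
The counterpart of $W_{n,M}^{[0]}$ without Monte Carlo error is
$W_n = \psi\{\bm p_n^*(\bm T_n)\}$. As $p_{n,j}^*$ can take the values 0 and~1,
we extend $\psi$ measurably to $[0,1]^r$ so that $W_n$ is always defined. The
choice of extension is immaterial.

The following statement is Proposition~2.1 of \citet{BFK19}. Its new proof is
in Appendix~\ref{app:proofs}.

\begin{prop}
\label{prop:main}
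Let $M = M_n \to \infty$. Suppose that $H_0^{(1)} \cap \dots \cap H_0^{(r)}$
holds and that $\bm T_n \leadsto \bm T = (T_1,\dots,T_r)$, where the d.f.\ of
$\bm T$ is continuous. With $\bm T^{[1]}, \bm T^{[2]},\dots$ denoting
independent copies of $\bm T$, suppose also that one of the conditions
\begin{gather}
\label{eq:uncond}
(\bm T_n, \bm T_n^{[1]}, \bm T_n^{[2]}) \leadsto (\bm T, \bm T^{[1]}, \bm T^{[2]}), \\
\label{eq:cond}
\sup_{\bm x \in \R^r} | \Pr(\bm T_n^{[1]} \le \bm x \mid \bm X_n)
   - \Pr(\bm T_n \le \bm x) | \p 0
\end{gather}
is met. Let $\bar F_j(x) = \Pr(T_j \ge x)$ and
$W = \psi\{\bar F_1(T_1),\dots,\bar F_r(T_r)\}$, and let $W^{[1]},W^{[2]},\dots$
be independent copies of $W$. Then $W_n \leadsto W$ and, for every $N \in \N$,
\begin{equation}
\label{eq:jointW}
(W_{n,M}^{[0]}, W_{n,M}^{[1]},\dots,W_{n,M}^{[N]})
  \leadsto (W, W^{[1]},\dots,W^{[N]}).
\end{equation}
If, in addition, the d.f.\ of $W$ is continuous, then
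\begin{gather}
\label{eq:condW}
\sup_{x \in \R} | \Pr(W_{n,M}^{[1]} \le x \mid \bm X_n) - \Pr(W_n \le x) | \p 0, \\
\label{eq:empW}
\sup_{x \in \R} \bigg| \frac1M \sum_{i=1}^M \1(W_{n,M}^{[i]} \le x)
   - \Pr(W_n \le x) \bigg| \p 0,
\end{gather}
and $\hat p_n \leadsto \mathrm{Uniform}(0,1)$.
\end{prop}

For completeness, we also treat the behavior of the test under alternatives.
The next result is independent of the previous one.

\begin{prop}
\label{prop:power}
Let $M = M_n \to \infty$. If $W_{n,M}^{[0]} \p \infty$, then $\hat p_n \p 0$.
This applies in particular when
\begin{enumerate}
\item[(i)] $\psi(\bm u) = \sum_{j=1}^r w_j \varphi(u_j)$, where $w_j > 0$ and
$\varphi$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$, and
\item[(ii)] $\Pr(T_{n,j_0}^{[1]} \ge T_{n,j_0}) \to 0$ for some
$j_0 \in \{1,\dots,r\}$.
\end{enumerate}
\end{prop}

Proposition~2.2 of \citet{BFK19} reaches the same conclusion from (i), (ii) and
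the further assumption that no component of the bootstrap sample contains ties.
We keep their union bound over the components, but replace their exact
enumeration of the ranks by an inequality that remains true with ties.

\section{A second-moment lemma for exchangeable replicates}
\label{sec:exch}

Random vectors $\bm Z_n^{[1]},\dots,\bm Z_n^{[M]}$ will be called
\emph{exchangeable given the data} if the law of
$(\bm X_n, \bm Z_n^{[\pi(1)]},\dots,\bm Z_n^{[\pi(M)]})$ is the same for all
permutations $\pi$ of $\{1,\dots,M\}$. Conditionally i.i.d.\ vectors clearly
have this property.

\begin{lem}
\label{lem:exch}
Let $M = M_n \to \infty$ and let $\bm Z_n^{[1]},\dots,\bm Z_n^{[M]}$ be
$\R^d$-valued and exchangeable given the data. Suppose that
$(\bm Z_n^{[1]},\bm Z_n^{[2]})$ converges weakly to a pair of independent
vectors with the same continuous d.f.\ $G$. Then, for every $\bm x \in \R^d$,
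both
\[
\hat G_n(\bm x) = \frac1M \sum_{i=1}^M \1(\bm Z_n^{[i]} \le \bm x)
\qquad \text{and} \qquad
G_n^*(\bm x) = \Pr(\bm Z_n^{[1]} \le \bm x \mid \bm X_n)
\]
converge in probability to $G(\bm x)$. If $d=1$, then moreover
$\|\hat G_n - G\| \p 0$ and $\|G_n^* - G\| \p 0$.
\end{lem}

Unlike conditional independence, exchangeability is preserved when replicates
are replaced by their ranks. The lemma can therefore be applied first to the
component statistics, which leads to~\eqref{eq:jointW}, and then to the global
statistic, for which~\eqref{eq:jointW} supplies the hypothesis. This is the
whole proof of Proposition~\ref{prop:main}.

Let us compare this with the original argument. Up to~\eqref{eq:jointW}, we
follow the route of \citet{BFK19}, with Lemma~\ref{lem:exch} and one product
formula in place of the equivalence lemma, whose proof rests on three further
lemmas involving the bounded Lipschitz metric. After~\eqref{eq:jointW}, the two
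proofs differ. The original one introduces the unobservable replicates
$\psi\{\bm p_n^*(\bm T_n^{[i]})\}$, $i \ge 1$, and establishes analogues
of~\eqref{eq:jointW}, \eqref{eq:condW} and~\eqref{eq:empW} for them. It then
shows that they are close to the $W_{n,M}^{[i]}$, and
recovers~\eqref{eq:condW} and~\eqref{eq:empW} by two separate approximation
arguments, each requiring a uniform bound on the mass of short intervals. Here,
all these steps are replaced by one more use of a lemma that is already needed
for~\eqref{eq:jointW}.

\section{Concluding remarks}
\label{sec:conc}

The proof of Proposition~\ref{prop:main} does not use the monotonicity of
$\psi$, and uses conditional independence only in~\eqref{eq:product}.
Under~\eqref{eq:uncond}, even that use can be avoided. Indeed, replace $F_n^*$
in~\eqref{eq:product} by the empirical d.f.\ of
$\bm T_n^{[1]},\dots,\bm T_n^{[M]}$, which has the same limit by
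Lemma~\ref{lem:exch}. Expanding the product gives an average over $N$-tuples of
indices. By exchangeability, every tuple with distinct entries contributes the
probability on the left of~\eqref{eq:product}, and the other tuples form a
proportion at most $N^2/M$. Hence, under~\eqref{eq:uncond},
Proposition~\ref{prop:main} remains true for replicates that are merely
exchangeable given the data, such as those obtained by drawing $M$ permutations
of the observations without replacement.

\appendix

\section{Proofs}
\label{app:proofs}

We first recall the standard grid argument of \citet{Pol20}. Let $G$ be a
continuous d.f.\ on $\R$, let $m \ge 2$ and choose $x_k$ such that
$G(x_k) = k/m$ for $0<k<m$. By monotonicity, any d.f.\ $K$ on $\R$ satisfies
\begin{equation}
\label{eq:polya}
\|K - G\| \le \max_{0<k<m} |K(x_k) - G(x_k)| + 1/m.
\end{equation}
Taking left limits shows that the upper tails $\bar K(x) = 1 - K(x-)$ and
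$\bar G = 1-G$ satisfy
\begin{equation}
\label{eq:tails}
\|\bar K - \bar G\| \le \|K - G\|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exch}]
Fix $\bm x$ and let $\xi_i = \1(\bm Z_n^{[i]} \le \bm x) - G(\bm x)$, so that
$|\xi_i| \le 1$. Since $G$ is continuous, the assumed weak convergence gives
\[
\Ex(\xi_1 \xi_2) = \Pr(\bm Z_n^{[1]} \le \bm x, \bm Z_n^{[2]} \le \bm x)
  - 2 G(\bm x) \Pr(\bm Z_n^{[1]} \le \bm x) + G(\bm x)^2 \to 0.
\]
By exchangeability given the data,
$G_n^*(\bm x) = \Ex\{\hat G_n(\bm x) \mid \bm X_n\}$ and
$\Ex(\xi_i\xi_k) = \Ex(\xi_1\xi_2)$ for $i \ne k$. Hence, by Jensen's inequality,
\[
\Ex\big[\{G_n^*(\bm x) - G(\bm x)\}^2\big]
\le \Ex\big[\{\hat G_n(\bm x) - G(\bm x)\}^2\big]
= \frac{1}{M^2} \sum_{i,k=1}^M \Ex(\xi_i \xi_k)
\le \frac1M + |\Ex(\xi_1\xi_2)| \to 0.
\]
For $d=1$, uniformity follows from~\eqref{eq:polya}, as $m$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
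Let $F$ be the d.f.\ of $\bm T^{[0]} = \bm T$ and let $F_n^*$ be the conditional
d.f.\ of $\bm T_n^{[1]}$ given $\bm X_n$.

\emph{Step 1: the component statistics.} For every $\bm x \in \R^r$, we have
$F_n^*(\bm x) \p F(\bm x)$. Under~\eqref{eq:uncond}, this follows from
Lemma~\ref{lem:exch}. Under~\eqref{eq:cond}, it follows from
$\Pr(\bm T_n \le \bm x) \to F(\bm x)$. Conditioning on the data, as in
\citet{BK19}, and using bounded convergence, we get, for all $N \in \N$ and
$\bm x_0,\dots,\bm x_N \in \R^r$,
\begin{equation}
\label{eq:product}
\Pr(\bm T_n^{[0]} \le \bm x_0,\dots,\bm T_n^{[N]} \le \bm x_N)
= \Ex\bigg\{ \1(\bm T_n \le \bm x_0) \prod_{i=1}^N F_n^*(\bm x_i) \bigg\}
\to \prod_{i=0}^N F(\bm x_i).
\end{equation}
In other words,
$(\bm T_n^{[i]})_{0 \le i \le N} \leadsto (\bm T^{[i]})_{0 \le i \le N}$.

\emph{Step 2: the component p-values.} Each $\bar F_j$ is continuous, because an
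atom of $T_j$ would create a jump of $F$. By Step~1, Lemma~\ref{lem:exch} with
$d=1$ thus applies to $T_{n,j}^{[1]},\dots,T_{n,j}^{[M]}$. In~\eqref{eq:p},
$p_{n,j}^*$ is the upper tail of their conditional d.f., and $p_{n,j}$ is within
$1/M$ of the upper tail of their empirical d.f. Therefore, by~\eqref{eq:tails},
$\|p_{n,j}^* - \bar F_j\| \p 0$ and $\|p_{n,j} - \bar F_j\| \p 0$. Writing
$\bar{\bm F}(\bm x) = (\bar F_1(x_1),\dots,\bar F_r(x_r))$, we obtain from
Step~1, the continuous mapping theorem and Slutsky's lemma that
\[
\bm p_n^*(\bm T_n) \leadsto \bar{\bm F}(\bm T)
\qquad \text{and} \qquad
\big(\bm p_n(\bm T_n^{[i]})\big)_{0 \le i \le N}
  \leadsto \big(\bar{\bm F}(\bm T^{[i]})\big)_{0 \le i \le N}.
\]
Each $\bar F_j(T_j)$ is standard uniform, so $\bar{\bm F}(\bm T)$ lies almost
surely in the open cube $(0,1)^r$, where $\psi$ is continuous. Applying $\psi$
yields $W_n \leadsto W$ and~\eqref{eq:jointW}.

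\emph{Step 3: the global statistic.} Suppose that the d.f.\ $H$ of $W$ is
continuous. A permutation of $\bm T_n^{[1]},\dots,\bm T_n^{[M]}$ leaves the
function $\bm p_n$ unchanged, and so, by~\eqref{eq:Wi}, permutes
$W_{n,M}^{[1]},\dots,W_{n,M}^{[M]}$ in the same way. These variables are thus
exchangeable given the data. By~\eqref{eq:jointW} and Lemma~\ref{lem:exch},
their conditional d.f.\ $H_n^*$ and their empirical d.f.\ $\hat H_n$ satisfy
\[
\|H_n^* - H\| \p 0 \qquad \text{and} \qquad \|\hat H_n - H\| \p 0.
\]
Since $\|\Pr(W_n \le \cdot\,) - H\| \to 0$ by Step~2 and~\eqref{eq:polya}, this
proves~\eqref{eq:condW} and~\eqref{eq:empW}. Finally, $\hat p_n$ is the upper
tail of $\hat H_n$ evaluated at $W_{n,M}^{[0]}$. By~\eqref{eq:tails}
and~\eqref{eq:jointW},
\[
\hat p_n = 1 - H(W_{n,M}^{[0]}) + o_{\Pr}(1) \leadsto 1 - H(W),
\]
which is standard uniform.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
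Fix $u \in (0,1)$ and let
$I_j = \{k \in \{1,\dots,M\} : p_{n,j}(T_{n,j}^{[k]}) < u\}$. If $I_j$ is not
empty and $k \in I_j$ minimizes $T_{n,j}^{[k]}$ over $I_j$, then
$|I_j| \le (M+1)\, p_{n,j}(T_{n,j}^{[k]})$ by~\eqref{eq:p}. Hence
$|I_j| \le 2Mu$ in all cases. Any $k \in \{1,\dots,M\}$ outside
$I_1 \cup \dots \cup I_r$ satisfies $W_{n,M}^{[k]} \le \psi(u,\dots,u)$.
Consequently, $\hat p_n \le 2ru$ on the event
$\{W_{n,M}^{[0]} > \psi(u,\dots,u)\}$, whose probability tends to one. As $u$ is
arbitrary, the first claim follows.

Under (ii),
$\Ex\{p_{n,j_0}(T_{n,j_0})\} \le 1/M + \Pr(T_{n,j_0}^{[1]} \ge T_{n,j_0}) \to 0$.
Together with (i), this gives
$W_{n,M}^{[0]} \ge w_{j_0} \varphi\{p_{n,j_0}(T_{n,j_0})\} \p \infty$.
\end{proof}

\end{document}
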